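\documentclass[oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\rR}{\mathrm{R}}
\newcommand{\rS}{\mathrm{S}}
\newcommand{\rP}{\mathrm{P}}
\begin{document}

\title[Well-posedness of Bayesian data assimilation by counting cosets]
{On well-posedness of Bayesian data assimilation in Hilbert space:
a proof by counting cosets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kasanick\'y and Mandel considered a fully observed state in a separable
Hilbert space, with a Gaussian likelihood and a Gaussian prior whose
covariances commute. They proved that Bayes' formula defines a posterior for
every data vector exactly when the data error covariance has positive lower
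bound, and that otherwise the formula fails on a dense set. We prove both
statements in a few lines from the fact that a probability measure cannot give
positive mass to uncountably many disjoint sets. The proof evaluates no
integral, needs no commutativity, and applies to every prior.
\end{abstract}
\maketitle

\section{Introduction}

In Bayesian data assimilation and inverse problems, the posterior is obtained
by multiplying the prior by a data likelihood and normalizing the product; see
\cite{Stuart} for a survey. A nondegenerate Gaussian likelihood in finite
dimension is positive everywhere, so the normalization is always possible.
With infinite dimensional data, the likelihood can vanish on a set of full
prior measure, and then there is nothing to normalize.

Kasanick\'y and Mandel \cite[Theorem 7 and Corollary 8]{KM} determined when
this happens, provided that the whole state is observed, the prior is
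Gaussian, and its covariance commutes with the data error covariance $\rR$.
The normalizing constant is then positive for all data if and only if $\rR$
has positive lower bound, and without such a bound its zeros are dense. The
substance of their theorem is the necessity of the bound. They prove it by
diagonalizing the two covariances together, computing the constant as an
infinite product of Gaussian integrals, reducing its positivity to the
convergence of two series, and constructing data for which one of the series
diverges. Sufficient conditions for well-posedness appear also in the later
works \cite{Latz}, \cite[Sec.~2.3]{Mandel}, and \cite[Sec.~3.1]{GO}, but we
know of no other proof of necessity.

In this paper, we do not compute the constant. We use only the set on which
the likelihood is positive, which is a coset of the range of $\rR^{1/2}$. If
this range is not the whole space, then it has uncountably many cosets, and
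the prior cannot give positive mass to all of them. This gives the following
results, which contain those quoted above.

\begin{enumerate}
\item Theorem \ref{thm:main}: For an arbitrary Borel prior, the normalizing
constant is positive for all data exactly when $\rR$ has positive lower bound.

\item Corollary \ref{cor:dense}: For an arbitrary Borel prior, the zeros of
the normalizing constant are dense when $\rR$ has no such bound.
\end{enumerate}

The ingredients are not new. The range of $\rR^{1/2}$ is used in
\cite[Examples 1 and 4]{KM} to exhibit particular ill-posed problems, and our
argument for sufficiency is that of \cite[Theorem 6]{KM}. Disjoint translates
of a subspace are a classical device, familiar from the nonexistence of
quasi-invariant measures in infinite dimension \cite{Feldman,Sudakov} and from
the one-dimensional probes of \cite[Sec.~2]{HSY}. Our contribution is to
observe that this device replaces the whole Gaussian computation.

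Section \ref{sec:notation} fixes the notation and proves a standard lemma on
the range of $\rR^{1/2}$. Section \ref{sec:Bayes} proves the theorem and its
corollary, and it closes with three remarks on which the proofs do not depend.

\section{Notation}\label{sec:notation}

Throughout, $\cH$ is a real separable Hilbert space with inner product
$\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. The data error covariance
$\rR$ is any bounded, symmetric, positive semidefinite operator on $\cH$. It
\emph{has positive lower bound} if there is $\alpha>0$ such that
$\langle\rR u,u\rangle\geq\alpha|u|^{2}$ for every $u\in\cH$. Put
\[
\rS=\rR^{1/2},\qquad E=\rS(\cH),
\]
so that $E$ is a linear subspace of $\cH$, and define, as in \cite{KM},
\[
|x|_{\rR^{-1}}=
\begin{cases}
|\rS^{-1}x| & \text{if } x\in E,\\
\infty & \text{if } x\notin E.
\end{cases}
\]
If $\rS$ is not injective, $\rS^{-1}x$ means the preimage of least norm. For
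$0\leq a<\infty$, the set $\{x:|x|_{\rR^{-1}}\leq a\}$ is the image of a closed
ball under $\rS$, so it is weakly compact and hence closed. Thus
$|\cdot|_{\rR^{-1}}$ is a Borel function and $E$ is a Borel set.

\begin{lemma}\label{lem:range}
The operator $\rR$ has positive lower bound if and only if $E=\cH$.
\end{lemma}

\begin{proof}
Since $\rS$ is symmetric, $\langle\rR u,u\rangle=|\rS u|^{2}$ and
$E^{\perp}=\ker\rS$. If $|\rS u|^{2}\geq\alpha|u|^{2}$ for all $u$, with
$\alpha>0$, then $E$ is closed and $E^{\perp}=\{0\}$, so $E=\cH$. Conversely,
if $E=\cH$, then $\ker\rS=\{0\}$. A bounded linear bijection of $\cH$ has a
bounded inverse, so $|u|\leq\Vert\rS^{-1}\Vert\,|\rS u|$ for all $u$, which is
the required bound.
\end{proof}

\section{Bayesian approach}\label{sec:Bayes}

Let the prior, or forecast, distribution $\mu^{f}$ be a Borel probability
measure on $\cH$. For a data vector $y\in\cH$, the likelihood and the
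normalizing constant are
\[
d(y|x)=\exp\Bigl(-\frac12|y-x|_{\rR^{-1}}^{2}\Bigr),\qquad
c(y)=\int_{\cH}d(y|x)\,d\mu^{f}(x),
\]
where $\exp(-\infty)=0$. Since $c(y)\leq1$, Bayes' formula
\[
\mu^{a}(B)=\frac{1}{c(y)}\int_{B}d(y|x)\,d\mu^{f}(x)
\]
defines the posterior, or analysis, distribution precisely when $c(y)>0$.

Theorem 7 of \cite{KM} is the case of the next theorem in which
$\mu^{f}=\mathcal{N}(m^{f},\rP^{f})$ and $\rP^{f}\rR=\rR\rP^{f}$.

\begin{theorem}\label{thm:main}
Let $\mu^{f}$ be any Borel probability measure on $\cH$. Then $c(y)>0$ for all
$y\in\cH$ if and only if $\rR$ has positive lower bound.
\end{theorem}

\begin{proof}
The function $d(y|\cdot)$ is positive on the coset $y+E$ and zero elsewhere,
so
\begin{equation}\label{eq:coset}
c(y)>0\quad\Longleftrightarrow\quad\mu^{f}(y+E)>0.
\end{equation}
If $\rR$ has positive lower bound, then $y+E=\cH$ by Lemma \ref{lem:range},
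and so $c(y)>0$ for every $y$.

If not, the lemma gives a vector $v\notin E$. Fix any $z\in\cH$. The cosets
\[
z+tv+E,\qquad t\in\mathbb{R},
\]
are pairwise disjoint, because $(t-s)v\in E$ only when $t=s$. For each $n\geq1$,
at most $n$ of them have measure $1/n$ or more, so at most countably many have
positive measure. By (\ref{eq:coset}),
\begin{equation}\label{eq:line}
c(z+tv)=0\quad\text{for all but countably many }t\in\mathbb{R}.
\end{equation}
In particular, $c$ has a zero.
\end{proof}

The density statement \cite[Corollary 8]{KM} needs no further construction.

\begin{corollary}\label{cor:dense}
Let $\mu^{f}$ be any Borel probability measure on $\cH$. If $\rR$ does not
have positive lower bound, then $A=\{y\in\cH:c(y)=0\}$ is dense in $\cH$.
\end{corollary}

\begin{proof}
For every $z\in\cH$, (\ref{eq:line}) gives arbitrarily small $t>0$ with
$z+tv\in A$.
\end{proof}

\begin{remark}\label{rem:explicit}
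The bounded inverse theorem was used only to obtain a vector $v\notin E$, and
such a vector can also be written down directly. The construction is the
classical gliding hump, with the constants of Sokal \cite{Sokal}. If $\rR$ has
no positive lower bound, choose unit vectors $u_{n}$ with
$|\rS u_{n}|\leq4^{-n}$, and choose their signs successively so that
$\langle\sum_{k<n}3^{-k}u_{k},u_{n}\rangle\geq0$. Then
$v=\sum_{k\geq1}3^{-k}u_{k}$ satisfies
\[
\langle v,u_{n}\rangle\geq3^{-n}-\sum_{k>n}3^{-k}=\tfrac12\,3^{-n}.
\]
On the other hand, $v=\rS w$ would imply
$\langle v,u_{n}\rangle=\langle w,\rS u_{n}\rangle\leq4^{-n}|w|$ for all $n$.
Hence $v\notin E$.
\end{remark}

\begin{remark}
When $\mu^{f}=\mathcal{N}(m^{f},\rP^{f})$, one can also say which data are
affected: $c(m^{f}+v)=0$ for \emph{every} $v\notin E$, such as the vector of
Remark \ref{rem:explicit}. This belongs to the theory of Gaussian zero-one
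laws \cite{Baker,Kallianpur}, and it follows from (\ref{eq:line}) by
Fernique's rotation argument \cite{Fernique}. Let
$q=\mu^{f}(m^{f}+v+E)$, and let $X$ and $X'$ be independent with distribution
$\mathcal{N}(0,\rP^{f})$. Then $X\cos\theta+X'\sin\theta$ has the same
distribution, and it lies in $(\cos\theta+\sin\theta)v+E$ whenever $X$ and
$X'$ both lie in $v+E$. Therefore
\[
\mu^{f}(m^{f}+tv+E)\geq q^{2}\quad\text{for all }t\in[1,\sqrt2],
\]
and (\ref{eq:coset}) and (\ref{eq:line}) force $q=0$. Using (\ref{eq:coset})
once more, we find that $A=\cH$ if $\mu^{f}(m^{f}+E)=0$, and
$A=\cH\setminus(m^{f}+E)$ otherwise.
\end{remark}

\begin{remark}
The computation in \cite{KM} yields the value of $c(y)$ in the commuting
Gaussian case, which counting does not. In return, since the prior is
arbitrary here, the whole state need not be observed. If $h:\cH\to\cH$ is any
Borel observation function, then $\int_{\cH}d(y|h(x))\,d\mu^{f}(x)$ is the
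constant $c(y)$ of the prior $\mu^{f}\circ h^{-1}$. Thus Theorem
\ref{thm:main} and Corollary \ref{cor:dense} hold unchanged for the likelihood
$d(y|h(x))$.
\end{remark}

\end{document}
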